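\documentclass{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{assumption}[lemma]{Assumption}
\theoremstyle{definition}
\newtheorem{examples}[lemma]{Examples}

\newcommand{\E}{{\mathbb E}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\one}{{\mathbf 1}}
\newcommand{\Risk}{{\mathcal R}}
\newcommand{\tr}{\operatorname{tr}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\title{Which Priors Give Consistent Rankings when Errors are Correlated?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bayesian ranking methods are usually applied with a misspecified prior.
For independently measured units, heavy-tailed priors have been
recommended as the safe choice. We show that this advice fails for
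correlated measurements. We consider an arbitrary known linear design,
with i.i.d.\ true values and i.i.d.\ errors, both having finite variance
and Fisher information, and the true values having a positive density.
Rankings are judged by the number of misranked pairs. We first find, to
within a constant factor and for every design, the least risk that a
shift-invariant method can attain. We then determine which priors give a
consistent ranking whenever any shift-invariant method does. The priors
considered have fixed scale, unknown location, a log-density with bounded
continuous second derivative, and tails no heavier than $1/|x|$. They are
used with a normal likelihood. For total and per-unit loss, all of them
succeed. For per-pair loss, exactly the log-concave priors succeed. At
every scale strictly between per-unit and per-pair loss, only the normal
priors succeed.
\end{abstract}

\subsection*{keywords}
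Ranking; Consistency; Misspecified prior; Correlated errors; Log-concavity

\section{Introduction}

In a latent variable ranking problem, $p$ units have unobserved values
$\Theta_1,\ldots,\Theta_p$, which we want to put in order from noisy data.
The usual approach treats the values as a sample from a prior and ranks by
a summary of the posterior. The form of the prior is rarely known, so it
matters which priors can safely be used when they are wrong.

Kenney (2019) posed this as a question of consistency as
$p\rightarrow\infty$, with the loss measured in total, per unit, or per
pair. For independent estimates whose errors shrink quickly enough, he
gave sufficient conditions for consistency. His main condition is that the
prior should not be too light-tailed. Kenney, He and Gu (2016) had already
argued that heavy-tailed priors are more robust than the customary normal
prior.

In many applications the estimates are not independent. Kenney's
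motivation includes ranking the predictors of a trait without assuming
sparsity, and estimated regression coefficients are correlated. So are
strengths estimated from paired comparisons (Gu and Koenker, 2021).
Correlation changes the role of the prior. Even when nearly every unit can
be estimated accurately, there may be directions in $\R^p$ about which the
data say almost nothing, and the prior alone decides these.

We treat an arbitrary known linear design, under the regularity conditions
of Section~\ref{Framework}. A method is consistent at scale $s(p)$ if
$s(p)$ times its expected number of misranked pairs tends to zero.
Theorem~\ref{Optimal} says exactly when some shift-invariant method is
consistent. Call a prior \emph{universally consistent} if it gives a
consistent ranking in all such cases. Our main result,
Theorem~\ref{Main}, classifies the smooth priors of
Definition~\ref{Smooth} as follows.

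\begin{center}
\begin{tabular}{ll}
\hline
Scale & Universally consistent smooth priors\\
\hline
$s(p)\gtrsim p^{-1}$ (total and per-unit loss) & all\\
$p^{-2}\ll s(p)\ll p^{-1}$ & exactly the normal priors\\
$s(p)=p^{-2}$ (per-pair loss) & exactly the log-concave priors\\
\hline
\end{tabular}
\end{center}

\noindent The classification is the same for posterior mean ranking,
posterior expected rank, and the Bayes rankings for the Kendall and
footrule losses. In particular, every smooth prior with tails heavier than
exponential misranks a fixed proportion of all pairs in some problem where
a normal prior misranks a proportion $O(p^{-1/2})$.

Optimality of linear predictors for ordering normal variables is a
classical subject (Portnoy, 1982). Jeong, Dytso and Cardone (2021) give the
error probability of linear rankings under correlated normal noise, and
its low-noise behaviour for isotropic noise and fixed $p$. Chen, Gao and
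Zhang (2022) find minimax rates for the number of misranked pairs on random
comparison graphs. Gu and Koenker (2023) and Coey and Hung (2022) study
empirical Bayes ranking and selection with independent errors. For
dependent data, Fan \emph{et al.}\ (2023, 2026) and Han and Zhang (2026)
study estimation of the prior itself. We know of no earlier classification
of misspecified priors for ranking under dependence.

Several ideas in the proofs are borrowed. The lower bound adapts the
testing argument of Ziv and Zakai (1969), in the vector form of Bell
\emph{et al.}\ (1997). Our first counterexample uses the oscillation of
misspecified posteriors and non-convex location estimators found by Berk
(1966) and by Freedman and Diaconis (1982); see also Diaconis and Freedman
(1986). The second uses Gauss's characterisation of the normal
distribution.

Section~\ref{Framework} describes the model and the methods.
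Section~\ref{MainSection} finds the optimal risk and proves the positive
parts of the classification. Section~\ref{Examples} gives the examples
that prove the negative parts.

\section{Framework for Ranking with Correlated Errors}\label{Framework}

\subsection{Conditions on the Problem and on the Prior}

At stage $p$ we observe
$$Y=A\Theta+\varepsilon,$$
where the \emph{design} $A$ is a known matrix with $p$ columns. Its rank
and its number of rows are unrestricted. Normal estimates $X$ with known
covariance $\Sigma$ correspond to $A=\Sigma^{-1/2}$ and $Y=AX$. The
following assumption holds throughout.

\begin{assumption}\label{Regular}
The $\Theta_i$ are i.i.d.\ with an everywhere positive density $g$ of
finite variance. The coordinates of $\varepsilon$ are i.i.d., independent
of $\Theta$, with a density $f$ of mean $0$ and variance $1$. Both
densities are fixed and absolutely continuous, and the Fisher informations
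$I_g=\int g'^2/g$ and $I_f=\int f'^2/f$ are finite.
\end{assumption}

We call such a $g$ a \emph{regular true prior}. It is bounded, since
$\int|g'|\le\sqrt{I_g}$. Finite mixtures of normal densities are regular.

Write $\rho_x$ for the ranking of the coordinates of $x\in\R^p$, with ties
broken arbitrarily. Let $K(\rho,\tau)$ be the number of pairs on which two
rankings disagree. This is a metric. The \emph{risk} of a method
$\hat\rho$ is $\Risk(\hat\rho)=\E K(\hat\rho,\rho_\Theta)$. We write
$|\cdot|$ and $|\cdot|_1$ for the Euclidean and $\ell_1$ norms, and $\one$
for the vector of ones. Positive constants $c,c',\ldots$ may change from
line to line, but do not depend on $p$ or $A$.

Adding a constant to every $\Theta_i$ does not change their order, and the
location of $g$ is unknown. We therefore consider \emph{shift-invariant}
methods, meaning those with $\hat\rho(Y+tA\one)=\hat\rho(Y)$ for all $t$.
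Let $\Pi$ be the orthogonal projection onto $(A\one)^\perp$, let
$v_{ij}=e_i-e_j$, and define
$$J=A^T\Pi A,\qquad C=(I+J)^{-1},\qquad
d_{ij}=\sqrt{v_{ij}^TCv_{ij}},\qquad D_p=\sum_{i<j}d_{ij}.$$
We have $J\one=0$ and $d_{ij}\le\sqrt2$. Since
$\sum_{i<j}v_{ij}v_{ij}^T=pI-\one\one^T$,
\begin{equation}\label{Trace}
p(\tr C-1)=\sum_{i<j}d_{ij}^2\le\sqrt2\,D_p.
\end{equation}

The prior $\pi$ used for ranking need have nothing to do with $g$.

\begin{definition}\label{Smooth}
A density $\pi\propto e^{-V}$ on $\R$ is a \emph{smooth prior} if $V$ is
twice continuously differentiable, $|V''|\le L$ for some $L$, and
$|x|\pi(x)$ is bounded.
\end{definition}

The normal, logistic, Student and Cauchy densities are smooth. The bound
on $V''$ excludes tails lighter than every normal tail, and the last
condition holds for every unimodal density. We normalise $V$ so that
$\min V=0$. Then
\begin{equation}\label{VBounds}
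V'(x)^2\le 2LV(x),\qquad V(x)\ge\log(1+|x|)-c.
\end{equation}
The function
$$m(t)=m_g(t)=\E V(\Theta_1+t)$$
is finite and twice continuously differentiable, and tends to infinity
with $|t|$. Its minimisers are the shifts that best fit $g$ to $\pi$.

The Bayesian methods use the prior $\prod_i\pi(\theta_i-\mu)$, a flat
hyperprior on $\mu$, and a normal likelihood, whether or not $f$ is
normal. Substituting $\theta$ for $\theta-\mu\one$ changes no difference
$\theta_i-\theta_j$. Integrating out $\mu$ then gives the posterior
$$Q(d\theta)\propto
\exp\Big(-\sum_iV(\theta_i)-\tfrac12|\Pi(Y-A\theta)|^2\Big)\,d\theta.$$
If $A\one=0$, the location has no effect on the differences, and we use
the same formula.

Replacing the design $A$ by $\Pi A$ changes neither $J$, nor $\Pi Y$, nor
$Q$. Shift-invariant methods are functions of $\Pi Y$. \emph{In all proofs
we may therefore assume that $A\one=0$ and $J=A^TA$.} Translating $g$ or
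$\pi$ then has no effect on the risks. The posterior density of the error
$u=\theta-\Theta$ is proportional to
\begin{equation}\label{Posterior}
\exp\Big(-\sum_iV(\Theta_i+u_i)-\tfrac12|Au-\varepsilon|^2\Big).
\end{equation}
We write $\E_Q$ for expectation over $\theta\sim Q$ with $\Theta$ and
$\varepsilon$ fixed, and $\E$ for expectation over all three.

\subsection{Common Ranking Methods}

\begin{definition}
A \emph{standard method} with prior $\pi$ is any of the following.
\begin{enumerate}[(a)]
\item Ranking by the posterior means of $\theta_i-\bar\theta$. (These
exist wherever we use them. Elsewhere the method may be defined
arbitrarily.)
\item Minimising the posterior expectation of a loss that lies between
$c_1K(\rho,\rho_\theta)$ and $c_2K(\rho,\rho_\theta)$, for fixed
$c_1,c_2>0$.
\item Ranking by posterior expected rank (Laird and Louis, 1989).
\end{enumerate}
\end{definition}

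Diaconis and Graham (1977) proved that
$K(\rho,\tau)\le|\rho-\tau|_1\le2K(\rho,\tau)$. Thus (b) includes the
footrule loss, which Kenney (2019) associates with $r$-values. The next
lemma lets us treat all standard methods at once.

\begin{lemma}\label{Transfer}
For a standard method $\hat\rho$, any $y\in\R^p$ and $q\in\{1,2\}$, we
have $K(\hat\rho,\rho_y)\le c\,\Xi_q(y)$, where
$$\Xi_q(y)=\sum_{i<j}\left(1\land
\frac{\E_Q|v_{ij}^T(\theta-y)|^q}{|y_i-y_j|^q}\right)$$
and terms with $y_i=y_j$ are taken to be $1$.
\end{lemma}

\begin{proof}
If $\rho_x$ and $\rho_y$ disagree on $(i,j)$, then
$|v_{ij}^T(x-y)|\ge|y_i-y_j|$. Jensen's inequality now gives case (a), and
Markov's inequality gives $\E_QK(\rho_\theta,\rho_y)\le\Xi_q(y)$. In case
(b),
$$K(\hat\rho,\rho_y)\le\E_QK(\hat\rho,\rho_\theta)+\E_QK(\rho_\theta,\rho_y)
\le(1+c_2/c_1)\,\E_QK(\rho_\theta,\rho_y).$$
In case (c), $\hat\rho$ is a closest permutation in $\ell_1$ to
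$\bar r=\E_Q\rho_\theta$, by rearrangement. Hence
$K(\hat\rho,\rho_y)\le|\hat\rho-\rho_y|_1\le2|\bar r-\rho_y|_1
\le4\,\E_QK(\rho_\theta,\rho_y)$.
\end{proof}

\begin{lemma}\label{Upper}
Let $S_{ij}^2=\E_Q(u_i-u_j)^2$. Suppose that for every pair,
$$S_{ij}\le a_{ij}(|\Theta_i|+|\Theta_j|)+S^\circ_{ij},$$
where $a_{ij}\ge0$ is non-random and $S^\circ_{ij}\ge0$ is independent of
$(\Theta_i,\Theta_j)$. Then a standard method has risk at most
$c\sum_{i<j}(a_{ij}+\E S^\circ_{ij})$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{Transfer} with $y=\Theta$ and $q=2$. On the event
$|\Theta_j|\le|\Theta_i|$ we have
$S_{ij}\le S=2a_{ij}|\Theta_i|+S^\circ_{ij}$, which does not involve
$\Theta_j$. Since $\int(1\land S^2/t^2)\,dt=4S$, integrating over
$\Theta_j$ bounds the contribution of this event by $4\|g\|_\infty\E S$.
The complementary event is symmetric.
\end{proof}

\section{Main Theorem}\label{MainSection}

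\subsection{When Consistent Ranking is Possible}

Following Kenney (2019), a method is \emph{consistent at scale $s(p)$} if
$s(p)\Risk(\hat\rho)\rightarrow0$. His total, per-unit and per-pair losses
have $s(p)=1$, $p^{-1}$ and $p^{-2}$.

\begin{theorem}\label{Optimal}
Under Assumption~\ref{Regular}, the following hold for every $p\ge2$ and
every design.
\begin{enumerate}[(i)]
\item Every shift-invariant method, even one that knows $g$ and $f$, has
risk at least $cD_p$.
\item Every standard method with a normal prior has risk at most $c'D_p$.
\end{enumerate}
Here $c$ depends only on $g$ and $f$, and $c'$ only on $g$, the prior
variance and the method. Thus a shift-invariant method that is consistent
at scale $s(p)$ exists if and only if $s(p)D_p\rightarrow0$.
\end{theorem}

\begin{proof}
Fix a pair, and write $v=v_{ij}$ and $d=d_{ij}$.

(i) Let $h=Cv/d$, so that $v^Th=d$ and $|h|^2+|Ah|^2=1$. The linear map
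$T\theta=\theta-2(v^T\theta/d)h$ is an involution, so it preserves volume.
It reverses the sign of $v^T\theta$. Let $w(\theta,y)$ be the joint density
of $(\Theta,Y)$. Any decision about the pair is wrong for one of $\theta$
and $T\theta$. The probability of misranking it is therefore at least
$$\int_{v^T\theta>0}\int w(\theta,y)\land w(T\theta,y)\,dy\,d\theta.$$
Substitute $\theta_j=x$, $\theta_i=x+td$ and $z=y-A\theta$. The Jacobian is
$d$, and $T\theta=\theta-2th$. Put $I_*=\max(1,I_g,I_f)$, and keep only
$x\in[0,1]$ and $0<t\le I_*^{-1/2}$. Coordinates $i$ and $j$ of both
$\theta$ and $T\theta$ then lie in $[-2,5]$, where $g$ has a positive
minimum $g_0$.

The remaining factors in $w(\theta,y)$ and $w(T\theta,y)$ are two densities
in $((\theta_k)_{k\ne i,j},z)$:
$$w_0=\prod_{k\ne i,j}g(\theta_k)\prod_lf(z_l),\qquad
w_t=\prod_{k\ne i,j}g(\theta_k-2th_k)\prod_lf(z_l+2t(Ah)_l).$$
Since $\|\sqrt g-\sqrt{g(\cdot-a)}\|_2^2\le I_ga^2/4$, we have
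$\int\sqrt{g(x)g(x-a)}\,dx\ge1-I_ga^2/8$, and similarly for $f$. Hence
$\int\sqrt{w_0w_t}\ge1-I_*t^2/2\ge\frac12$. By Cauchy--Schwarz,
$\int w_0\land w_t\ge\frac12(\int\sqrt{w_0w_t})^2\ge\frac18$. The pair is
thus misranked with probability at least $g_0^2I_*^{-1/2}d/8$.

(ii) Let the prior variance be $1/\lambda$, and now let
$h=(\lambda I+J)^{-1}v$. Then $h\perp\one$ and
$$\lambda|h|^2+|Ah|^2=v^Th\le(1\lor\lambda^{-1})d^2.$$
By \eqref{Posterior}, $v^Tu$ has posterior variance $v^Th$ and posterior
mean
$$(Ah)^T\varepsilon-\lambda\sum_kh_k(\Theta_k-\E\Theta_1).$$
The terms $k=i,j$ contribute at most $cd(1+|\Theta_i|+|\Theta_j|)$ in
absolute value. The rest is independent of $(\Theta_i,\Theta_j)$, and has
second moment at most $cd^2$. Lemma~\ref{Upper} completes the proof.
\end{proof}

\begin{examples}
By \eqref{Trace} and Cauchy--Schwarz, per-pair consistency is possible
exactly when $\tr C=o(p)$. In a regression with $n$ observations we have
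$\tr C\ge p-n$. Ranking the coefficients consistently therefore needs
$n\ge p-o(p)$, however small the noise.

For noisy measurements of differences along the edges of a graph, $J$ is
the Laplacian weighted by the precisions. Then $d_{ij}^2$ is the effective
resistance between $i$ and $j$, after every vertex has been joined to one
new vertex by a unit resistor. On a cycle with precision $w_p$ on each
edge, the eigenvalues of $J$ are $4w_p\sin^2(\pi k/p)$. Per-pair
consistency is then possible exactly when $w_p\rightarrow\infty$.
\end{examples}

\subsection{Classification of Priors}

\begin{definition}
Fix the error density and a standard method. A prior $\pi$ is
\emph{universally consistent at scale $s(p)$} if the method with prior
$\pi$ is consistent at that scale for every regular true prior and every
sequence of designs with $s(p)D_p\rightarrow0$.
\end{definition}

We first show that when per-unit consistency is possible, no smooth prior
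can move the posterior far from the least squares estimate. Here
$V'(\theta)$ denotes the vector with coordinates $V'(\theta_i)$.

\begin{lemma}\label{PerUnit}
If $\pi$ is smooth and $D_p=o(p)$, then a standard method has risk
$O(D_p)$.
\end{lemma}

\begin{proof}
By \eqref{Trace}, for large $p$ the eigenvalues of $C$ on $\one^\perp$ are
at most $\frac12$. So $J$ is invertible on $\one^\perp$, and its
pseudoinverse satisfies $r_{ij}^2:=v_{ij}^TJ^+v_{ij}\le2d_{ij}^2$. We may
take $p$ so large that
\begin{equation}\label{Small}
\frac1p\sum_{k<l}r_{kl}\le1,\qquad\frac Lp\sum_{k<l}r_{kl}^2\le\frac12.
\end{equation}
Let $X=J^+A^TY$ and $z=\theta-X$. The posterior density is proportional to
$\exp(-\sum_iV(\theta_i)-\frac12z^TJz)$. Since
$\int\prod_i\pi(\theta_i+t)\,dt\le\|\pi\|_\infty^{p-1}$, the differences
$z_i-z_j$ have finite posterior moments of all orders. Write
$\|\cdot\|_Q$ for the $L^2(Q)$ norm.

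Fix a pair, and put $v=v_{ij}$ and $h=J^+v$. We have $h\perp\one$, and
$|h_k-h_l|\le r_{ij}r_{kl}$ by Cauchy--Schwarz. Therefore
\begin{equation}\label{Drift}
|h^TV'(\theta)|
=\frac1p\Big|\sum_{k<l}(h_k-h_l)\big(V'(\theta_k)-V'(\theta_l)\big)\Big|
\le r_{ij}\frac Lp\sum_{k<l}r_{kl}|\theta_k-\theta_l|.
\end{equation}
Integrating by parts in the direction $h$ gives
$$r_{ij}^2=\E_Q\big[v^Tz\,\big(v^Tz+h^TV'(\theta)\big)\big],$$
so $\|v^Tz\|_Q\le r_{ij}+\|h^TV'(\theta)\|_Q$. Let
$\Lambda=\max_{i<j}\|z_i-z_j\|_Q/r_{ij}$. By \eqref{Small} and
\eqref{Drift},
$$\Lambda\le1+\frac Lp\sum_{k<l}r_{kl}|X_k-X_l|+\frac\Lambda2.$$
Now $X_k-X_l=\Theta_k-\Theta_l+\xi_{kl}$, where
$\xi_{kl}=v_{kl}^TJ^+A^T\varepsilon$ has second moment $r_{kl}^2\le4$.
Hence
$$S_{ij}\le|\xi_{ij}|+r_{ij}\Lambda
\le|\xi_{ij}|+2r_{ij}\Big(1+\frac Lp\sum_{k<l}r_{kl}
\big(|\Theta_k|+|\Theta_l|+|\xi_{kl}|\big)\Big).$$
Separate the terms in $|\Theta_i|$ and $|\Theta_j|$. By \eqref{Small},
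Lemma~\ref{Upper} applies with $a_{ij}+\E S^\circ_{ij}\le cr_{ij}$.
\end{proof}

At the per-pair scale, the prior may have to decide as many as $o(p)$
directions by itself. A log-concave prior does so well enough.

\begin{lemma}\label{PerPair}
If $\pi$ is smooth and log-concave and $D_p=o(p^2)$, then a standard method
has risk $o(p^2)$.
\end{lemma}

\begin{proof}
Since $g>0$, and $V''\ge0$ is not identically zero, we have $m''>0$.
Translate $g$ so that the unique minimiser of $m$ is $0$. Convexity also
gives $V(x)\ge c|x|-c'$. We will prove that $\E|u|_1=o(p)$.

By \eqref{Trace}, $\kappa=\sqrt{p/\tr C}\rightarrow\infty$. Let
$\mathcal E$ be spanned by the eigenvectors of $J$ with eigenvalues at most
$\kappa$. Then $\dim\mathcal E\le(1+\kappa)\tr C=o(p)$. Write
$u=u_{\mathcal E}+u_\perp$ for the orthogonal decomposition.

\emph{Step 1: the posterior fits the prior as well as the truth does.} Let
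$P$ be an orthogonal projection commuting with $J$. Integration by parts in
\eqref{Posterior} gives
$$\E_Q\big[(Pu)^TV'(\theta)+|APu|^2-\varepsilon^TAPu\big]=\tr P.$$
Let $\varepsilon_P$ be the projection of $\varepsilon$ onto the range of
$AP$, so that $\E|\varepsilon_P|^2\le\tr P$. Then
\begin{equation}\label{Parts}
\E_Q\big[(Pu)^TV'(\theta)\big]+\tfrac12\E_Q|APu|^2
\le\tr P+\tfrac12|\varepsilon_P|^2.
\end{equation}
By convexity, $\sum_i(V(\theta_i)-V(\Theta_i))\le u^TV'(\theta)$. Taking
$P=I$ shows that $\E\sum_iV(\theta_i)$ and $\E|Au|^2$ are $O(p)$. With
\eqref{VBounds}, this gives
\begin{equation}\label{Crude}
\E|V'(\theta)|^2=O(p),\qquad\E|u|_1=O(p),\qquad
\E|u_\perp|^2=O(p/\kappa)=o(p).
\end{equation}
In particular $\E|u_\perp^TV'(\theta)|=o(p)$. Taking $P$ to be the
projection onto $\mathcal E$ in \eqref{Parts} now gives
\begin{equation}\label{Energy}
\E\,\frac1p\sum_iV(\theta_i)\le m(0)+o(1).
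\end{equation}

\emph{Step 2: a uniform law of large numbers.} Fix $M>0$. Let
$V_M=V\land M$, which is bounded and Lipschitz, and let
$m_M(t)=\E V_M(\Theta_1+t)$. For $x\in\R^p$, put
$$\Delta(x)=\frac1p\sum_i\big(V_M(\Theta_i+x_i)-m_M(x_i)\big).$$
Then $|\Delta|\le M$ and $|\Delta(x)-\Delta(x')|\le2\sqrt{2LM}\,|x-x'|_1/p$.
For fixed $R,\eta>0$, the ball $\{x\in\mathcal E:|x|_1\le Rp\}$ has an
$\eta p$-net in $\ell_1$ with at most
$(1+2R/\eta)^{\dim\mathcal E}=e^{o(p)}$ points. Hoeffding's inequality and
a union bound show that the supremum of $|\Delta|$ over this ball tends to
zero in probability. By \eqref{Crude}, $|u_\perp|_1=o_P(p)$ and
$|u_{\mathcal E}|_1=O_P(p)$. Hence $\E\Delta(u)\rightarrow0$.

Let $\iota$ be an independent uniformly chosen unit. Combining this with
\eqref{Energy}, for every $M$,
\begin{equation}\label{Limit}
\limsup_{p\rightarrow\infty}
\E\big[m_M(u_\iota)+(V(\theta_\iota)-M)_+\big]\le m(0).
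\end{equation}

\emph{Step 3: conclusion.} Fix $\eta>0$, and let
$\beta=1\land\min_{|t|\ge\eta}(m(t)-m(0))>0$. Given $\eta'>0$, all large
$M$ satisfy
$$m_M(t)\ge m(0)-\eta'+\beta1_{|t|>\eta}\qquad\text{for all }t.$$
Indeed, $m_M$ increases with $M$, and $m_{m(0)+2}\ge m(0)+1$ outside a
compact set. On that set, $m_M\rightarrow m$ uniformly by Dini's theorem.
So \eqref{Limit} gives
$$\limsup_{p\rightarrow\infty}\big[\beta P(|u_\iota|>\eta)
+\E(V(\theta_\iota)-M)_+\big]\le\eta'.$$
Thus $u_\iota\rightarrow0$ in probability, and $V(\theta_\iota)$ is
uniformly integrable. Since
$|u_\iota|\le|\Theta_\iota|+c(1+V(\theta_\iota))$, we get
$\E|u_\iota|\rightarrow0$. Finally, Lemma~\ref{Transfer} with $q=1$ and
$y=\Theta$ gives, for every $\eta>0$,
$$p^{-2}\Risk(\hat\rho)\le
c\big(P(|\Theta_1-\Theta_2|\le\eta)+2\E|u_\iota|/\eta\big).$$
Let $p\rightarrow\infty$ and then $\eta\rightarrow0$.
\end{proof}

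We can now state the classification.

\begin{theorem}\label{Main}
Let the errors satisfy Assumption~\ref{Regular}, let $\pi$ be a smooth
prior, and fix any standard method.
\begin{enumerate}[(i)]
\item If $\liminf ps(p)>0$, then $\pi$ is universally consistent at scale
$s(p)$.
\item If $ps(p)\rightarrow0$ and $p^2s(p)\rightarrow\infty$, then $\pi$ is
universally consistent at scale $s(p)$ if and only if it is normal.
\item The prior $\pi$ is universally consistent at scale $p^{-2}$ if and
only if it is log-concave.
\end{enumerate}
\end{theorem}

\begin{proof}
In (i), $s(p)D_p\rightarrow0$ implies $D_p=o(p)$, so Lemma~\ref{PerUnit}
applies. Sufficiency in (ii) is Theorem~\ref{Optimal}(ii), and sufficiency
in (iii) is Lemma~\ref{PerPair}.

For necessity, put $N=1/(ps(p))$. We need a regular true prior and designs
with $D_p=o(pN)$ on which the risk is at least $cpN$. If $\pi$ is not
log-concave, these are supplied by Theorem~\ref{Leagues} below, for both
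(ii) and (iii). If $\pi$ is log-concave but not normal, they are supplied
for (ii) by Lemma~\ref{Gauss} and Theorem~\ref{Confounded}.
\end{proof}

In particular, the normal priors are the only smooth priors for which the
conclusion of Theorem~\ref{Optimal}(ii) holds for every regular $g$.

\section{Examples}\label{Examples}

Both examples divide the units into two leagues $U_0,U_1$, of sizes
$n_0,n_1\ge4$, and a set $H$ of hidden units. We use one of two subspaces
$\mathcal K$ of $\R^p$, each containing $\one$.
\begin{enumerate}[(A)]
\item The set $H$ is empty, and $\mathcal K$ consists of the vectors equal
to a constant $t_0$ on $U_0$ and a constant $t_1$ on $U_1$.
\item The set $H$ is not empty, and $\mathcal K$ consists of the vectors
$u$ with constant values $t_0,t_1$ on the leagues that satisfy
$t_1-t_0=\gamma(\bar u_H-t_0)$. Here $\gamma>0$ is given, and $\bar u_H$ is
the average of $u$ over $H$. In this case $\pi$ will have finite variance.
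\end{enumerate}
Let $P$ be the orthogonal projection onto $\mathcal K$, and take
$A=\sigma^{-1}(I-P)$ with $\sigma$ small. The data then determine $\Theta$
accurately up to an element of $\mathcal K$. Let $Q_0$ be the distribution
of $\theta=\Theta+u$ when $u$ has density proportional to
$\prod_i\pi(\Theta_i+u_i)$ on $\mathcal K$. Let $\Xi^0(y)$ be $\Xi_2(y)$
computed with $Q_0$ in place of $Q$. The next lemma lets us work with this
noise-free posterior.

\begin{lemma}\label{NoNoise}
Let $N\rightarrow\infty$, and let $y$ be a function of $\Theta$. Suppose
that $\Xi^0(y)=o_P(pN)$, and that $K(\rho_y,\rho_\Theta)\ge cpN$ with
probability bounded away from zero. Then $\sigma=\sigma_p>0$ can be chosen
so that $D_p\le\sum_{i<j}|Pv_{ij}|+1$ and each standard method has risk at
least $c'pN$ for large $p$.
\end{lemma}

\begin{proof}
We have $d_{ij}\le|Pv_{ij}|+\sqrt2\sigma$, so the first claim holds when
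$\sigma\le p^{-2}$.

Fix $p$, $\Theta$ and $\varepsilon$. Since $\mathcal K$ projects onto
$\R^H$, it has a complement $\mathcal W$ whose vectors vanish on $H$. Write
$u=u^0+\sigma z$ with $u^0\in\mathcal K$ and $z\in\mathcal W$. The
posterior density of $(u^0,z)$ is proportional to
$$\prod_i\pi(\Theta_i+u_i^0+\sigma z_i)\,
\exp\big(-\tfrac12|(I-P)z-\varepsilon|^2\big).$$
The factors with $i\in H$ do not depend on $\sigma$. For $\sigma\le1$, each
factor with $i\notin H$ is at most
$c(1+|\Theta_i|)(1+|z_i|)/(1+|u_i^0|)$. The resulting bound is integrable
against $1+|u^0|^2+|z|^2$. To see this, use the coordinates $(t_0,t_1)$ on
$\mathcal K$ in case (A), and $(t_0,u_H)$ in case (B).

By dominated convergence, $\Xi_2(y)\rightarrow\Xi^0(y)$ as
$\sigma\rightarrow0$. Both are at most $p^2$, so we may choose
$\sigma_p\le p^{-2}$ with $\E|\Xi_2(y)-\Xi^0(y)|\le1$. The result follows,
because Lemma~\ref{Transfer} gives
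$K(\hat\rho,\rho_\Theta)\ge K(\rho_y,\rho_\Theta)-c\,\Xi_2(y)$.
\end{proof}

We also need a tail bound. Put $m^*=\min m$. For any large enough $R$, with
probability tending to one as $n\rightarrow\infty$,
\begin{equation}\label{Tail}
\sum_{i=1}^nV(\Theta_i+t)\ge n\big(m^*+1+\tfrac14\log(1+|t|)\big)
\qquad\text{for all }|t|\ge R.
\end{equation}
This follows from \eqref{VBounds} and $V\ge0$, since at least half of the
$\Theta_i$ eventually lie in a fixed interval.

\subsection{Priors that are not Log-concave}

\begin{lemma}\label{Tie}
If $\pi$ is smooth and not log-concave, then there is a finite normal
mixture $g$ for which $m_g$ has more than one global minimiser.
\end{lemma}

\begin{proof}
There is an $x$ with $V''(x)<0$ and $V'(x)\ne0$. By reflection we may
assume that $V'(x)<0$. Let $b=V''(x)/V'(x)>0$. There is a $y$ with
$V'(y)>0$ and $V''(y)<bV'(y)$. Otherwise $V'$ would grow exponentially to
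the right of any point where it is positive, contradicting $|V''|\le L$.

Consider the distribution with masses proportional to $V'(y)$ at $x$ and
$-V'(x)$ at $y$. For this distribution $m'(0)=0$, and $m''(0)$ is a
positive multiple of $V''(y)-bV'(y)<0$. So for some $\eta>0$,
\begin{equation}\label{Bump}
m(0)>m(-\eta)\lor m(\eta).
\end{equation}
This remains true after convolution with a sufficiently narrow normal
density. Call the result $g$.

Suppose that $m_q$ has a unique minimiser $t(q)$ for every finite normal
mixture $q$. We use the order-sensitivity argument from the theory of
scoring functions (see Bellini and Bignozzi, 2015). Let $t(g)<a<a'$, and
let $q$ be the translate of $g$ with $t(q)=a'$. The minimiser of
$(1-\alpha)m_g+\alpha m_q$ is unique, and is bounded for $\alpha\in[0,1]$,
so it is continuous in $\alpha$. It therefore equals $a$ for some
$\alpha\in(0,1)$. Then
$$(1-\alpha)m_g(a)+\alpha m_q(a)\le(1-\alpha)m_g(a')+\alpha m_q(a').$$
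Since $m_q(a')\le m_q(a)$, we get $m_g(a)\le m_g(a')$. Thus $m_g$ is
non-decreasing to the right of $t(g)$. Similarly it is non-increasing to
the left. This contradicts \eqref{Bump}.
\end{proof}

Design (A) describes two leagues, each accurately ranked internally, with
no comparisons between them. The prior must align the leagues, and it may
fit them to different minimisers of $m$.

\begin{theorem}\label{Leagues}
Let $\pi$ be smooth and not log-concave, and let $N\rightarrow\infty$ with
$N\le p$. There are a regular true prior and designs with
$D_p=O(p\sqrt N)$ on which each standard method with prior $\pi$ has risk
at least $cpN$ for large $p$.
\end{theorem}

\begin{proof}
Take $g$ from Lemma~\ref{Tie}. Use (A) with
$n_1=\lceil N\rceil\land\lfloor p/2\rfloor$ and $n_0=p-n_1$, so that
$n_0n_1\asymp pN$. Within a league $Pv_{ij}=0$, and between leagues
$|Pv_{ij}|^2=1/n_0+1/n_1$. Hence $\sum_{i<j}|Pv_{ij}|=O(p\sqrt N)$.

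Under $Q_0$, the offsets $t_0$ and $t_1$ are independent, and $t_b$ has
density proportional to $\exp(-\sum_{i\in U_b}V(\Theta_i+t))$. Consider one
league, of size $n$. Let $\mathcal T$ be the compact set of minimisers of
$m$. Choose $R$ so that \eqref{Tail} holds and $\mathcal T\subset(-R,R)$.
Write
$$\sum_iV(\Theta_i+t)=nm(t)+\sqrt n\,G_n(t).$$
On $[-R,R]$, the summands are Lipschitz in $t$ with a square-integrable
Lipschitz constant. So $G_n$ converges weakly in $C[-R,R]$ to a centred
Gaussian process $G$ with the same covariance (van der Vaart, 1998,
Example 19.7).

For $t\ne t'$, the variance of $G(t)-G(t')$ is positive. Otherwise
$V(x+t)-V(x+t')$ would be constant in $x$, which is impossible because $V$
tends to infinity in both directions. A continuous Gaussian process on a
compact metric space, whose increments between distinct points have
positive variance, almost surely has a unique minimiser (Kim and Pollard,
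1990, Lemma 2.6). Let $\tau$ be the minimiser of $G$ on $\mathcal T$. The
maximiser of $G$ on $\mathcal T$ has the same distribution, by symmetry. It
differs from $\tau$, since $\mathcal T$ has at least two points. Hence
$\tau$ is not almost surely constant.

Suppose for the moment that $G_n\rightarrow G$ uniformly. The integral of
$e^{-nm-\sqrt nG_n}$ over $|t-\tau|\le1/n$ is
$\exp(-nm^*-\sqrt n(G(\tau)+o(1)))$. Given $\eta>0$, compactness gives a
$\beta>0$ such that every $t\in[-R,R]$ with $|t-\tau|\ge\eta$ satisfies
$m(t)\ge m^*+\beta$ or $G(t)\ge G(\tau)+\beta$. These points therefore
carry a vanishing fraction of the integral over $[-R,R]$.

By \eqref{Tail}, the region $|t|>R$ contributes only $O(e^{-n(m^*+1)})$,
even when weighted by $1+t^2$. The extended continuous mapping theorem now
shows that the posterior mean $\hat t_b$ of each offset converges in
distribution to $\tau$. Its posterior variance tends to zero in
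probability. Since $\hat t_0$ and $\hat t_1$ are independent, there is a
$\delta>0$ with $P(|\hat t_1-\hat t_0|>\delta)>\delta$ for large $p$.

Let $y_i=\Theta_i+\hat t_b$ for $i\in U_b$. By the Glivenko--Cantelli
theorem in each league, the empirical distribution function of
$\Theta_i-\Theta_j$ over $U_0\times U_1$ converges uniformly, in
probability, to a continuous strictly increasing function. The rankings
$\rho_y$ and $\rho_\Theta$ disagree whenever this difference lies strictly
between $0$ and $\hat t_1-\hat t_0$. So $K(\rho_y,\rho_\Theta)\ge cn_0n_1$
with probability bounded away from zero.

Pairs within a league contribute nothing to $\Xi^0(y)$. For the other
pairs, the numerator is the sum of the two posterior variances, which is
$o_P(1)$. The proportion of these pairs with $|y_i-y_j|\le\eta$ is at most
$c\eta+o_P(1)$. Thus $\Xi^0(y)=o_P(n_0n_1)$, and Lemma~\ref{NoNoise}
applies.
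\end{proof}

\subsection{Priors that are not Normal}

The second example needs no tie. It uses a difference between the true
mean and the mean of the best-fitting translate of $\pi$.

\begin{lemma}\label{Gauss}
If $\pi$ is smooth, log-concave and not normal, then there is a regular
true prior for which
\begin{equation}\label{Mismatch}
m\text{ has a unique minimiser }t^*,\qquad m''(t^*)>0,\qquad
\E\Theta_1+t^*\ne\int x\pi(x)\,dx.
\end{equation}
\end{lemma}

\begin{proof}
The first two conditions hold for every regular true prior, as in
Lemma~\ref{PerPair}. For the third we follow Gauss. Translate $\pi$ to have
mean zero. Suppose $V'$ had expectation zero under every two-point
distribution of mean zero. Then $V'(x)/x=V'(y)/y$ whenever $y<0<x$, so
$\pi$ would be normal. Take a two-point distribution of mean zero for which
the expectation is not zero, and convolve it with a narrow centred normal
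density. The result has mean zero and $m'(0)\ne0$, so $t^*\ne0$.
\end{proof}

In design (B) the difference between the leagues is measured, but it is
slightly confounded with the average of the hidden units. The posterior
takes that average from the prior, and passes the error on to an entire
league.

\begin{theorem}\label{Confounded}
Let $\pi$ be smooth with finite variance, and let $g$ be a regular true
prior satisfying \eqref{Mismatch}. Let $N\rightarrow\infty$ with $N=o(p)$.
Suppose either that $\pi$ is log-concave or that $N=O(\sqrt p)$. Then there
are designs with $D_p=o(pN)$ on which each standard method with prior $\pi$
has risk at least $cpN$ for large $p$.
\end{theorem}

\begin{proof}
Translate $\pi$ to have mean zero, and $g$ so that $t^*=0$. Then
$\mu=\E\Theta_1\ne0$. Use (B) with
$$\gamma=N/p,\qquad |H|=k=\Big\lceil\sqrt{N(1+p\gamma^2)}\Big\rceil,$$
and with leagues as equal in size as possible. Since
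$(1+p\gamma^2)/N=1/N+N/p\rightarrow0$, we have
$$1+p\gamma^2=o(k),\qquad k=o(N).$$
For large $p$, a unit vector in $\mathcal K$ has $|\bar u_H|\le k^{-1/2}$
and $|t_0|\le k^{-1/2}$. So $|Pv_{ij}|\le2\gamma k^{-1/2}$ between leagues,
while $Pv_{ij}=0$ within a league. At most $kp$ pairs involve $H$. Hence
$$\sum_{i<j}|Pv_{ij}|\le\sqrt2\,kp+p^2\gamma k^{-1/2}=o(pN).$$

Let $F_b(t)=\sum_{i\in U_b}(V(\Theta_i+t)-V(\Theta_i))$. Since $m'(0)=0$,
we have $F_b'(0)=O_P(\sqrt p)$. We claim that there are variables
$Z_p=O_P(1)$ such that, with probability tending to one,
\begin{equation}\label{FBounds}
cp\log(1+t^2)-Z_p\le F_b(t)\le Lpt^2+Z_p\qquad\text{for all $t$ and }b=0,1.
\end{equation}
Take $Z_p$ to be a large multiple of $(F_0'(0)^2+F_1'(0)^2)/p$. The upper
bound follows from Taylor's theorem. For the lower bound, the uniform law
of large numbers and $m''(0)>0$ give $F_b''\ge cp$ on a fixed neighbourhood
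of $0$, where Taylor's theorem again applies. On the rest of $[-R,R]$ we
have $F_b\ge cp$, by the uniform law of large numbers and the uniqueness of
the minimiser. For $|t|>R$ we use \eqref{Tail}.

Let $x=\bar\theta_H$, and let $\pi_k$ be the density of the mean of $k$
independent draws from $\pi$. Under $Q_0$, the density of $(t_0,x)$ is
proportional to
$$e^{-F_0(t_0)-F_1(t_1)}\pi_k(x),\qquad\text{where }
t_1=t_0+\gamma(x-\bar\Theta_H-t_0).$$
By \eqref{FBounds}, its integral over $|t_0|\le p^{-1/2}$, $|x|\le1$ is at
least $p^{-1/2}\exp(-O_P(1+p\gamma^2))$. We also have $F_1\ge-Z_p$ and
$\int(1+t^2)^{-cp}\,dt=O(p^{-1/2})$. So for each $\eta>0$,
\begin{align*}
\E_{Q_0}\big[t_0^21_{|t_0|>\eta}\big]
&\le\sqrt p\,\exp\big(O_P(1+p\gamma^2)-c_\eta p\big),\\
\E_{Q_0}\big[x^21_{|x|>\eta}\big]
&\le\exp\big(O_P(1+p\gamma^2)\big)\int_{|x|>\eta}x^2\pi_k(x)\,dx.
\end{align*}
The first bound is $o_P(1)$, since $\gamma\rightarrow0$. If $N=O(\sqrt p)$,
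the second is $O_P(1/k)$. If instead $\pi$ is log-concave, it has
exponential tails, and Chernoff's bound and Cauchy--Schwarz make the
integral $O(e^{-c_\eta k})$. In both cases the second bound is $o_P(1)$.
Since $\bar\Theta_H\rightarrow\mu$ in probability, we conclude that
\begin{equation}\label{Bias}
\E_{Q_0}(t_1-t_0+\gamma\mu)^2=o_P(\gamma^2).
\end{equation}

Let $y_i=\Theta_i-\gamma\mu$ for $i\in U_1$, and $y_i=\Theta_i$ otherwise.
Pairs involving $H$ contribute at most $kp=o(pN)$ to $\Xi^0(y)$. Pairs
within a league contribute nothing. For any $\eta>0$, by \eqref{Bias}, with
probability tending to one the other pairs contribute at most
$$\sum_{i\in U_1,\,j\in U_0}
\left(1\land\frac{\eta^2\gamma^2}{(y_i-y_j)^2}\right).$$
This sum has expectation at most
$4\|g\|_\infty\eta\gamma p^2=4\|g\|_\infty\eta pN$. Hence
$\Xi^0(y)=o_P(pN)$.

Finally, $K(\rho_y,\rho_\Theta)$ is at least the number of pairs in
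$U_1\times U_0$ for which $\Theta_i-\Theta_j$ lies strictly between $0$ and
$\gamma\mu$. This number has mean
$(1+o(1))n_0n_1\gamma|\mu|\int g^2\asymp pN$. Disjoint pairs are
independent, and two pairs sharing one unit are both counted with
probability $O(\gamma^2)$. The variance is therefore
$O(p^2\gamma+p^3\gamma^2)=o(p^2N^2)$. Chebyshev's inequality and
Lemma~\ref{NoNoise} complete the proof.
\end{proof}

\section{Conclusions}

Under Assumption~\ref{Regular}, one quantity, $D_p$, gives the order of the
smallest expected number of misranked pairs that a shift-invariant method
can achieve in a linear design. A normal prior attains this order on every
design, however wrong its shape or its fixed variance. No other smooth
prior does so for all regular true priors. Log-concave smooth priors are
still per-pair consistent whenever that is possible. The remaining smooth
priors, including the Student and Cauchy priors, can fail even that
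requirement.

This does not contradict the results of Kenney (2019), which concern
independent errors. There, the danger is that a light-tailed prior shrinks
an extreme unit too far. Under correlation there is a second danger, that a
small bias in fitting the prior is passed on to many units at once.

The classification is a worst-case statement over designs and true priors.
The true prior in Theorem~\ref{Leagues} is chosen to produce an exact tie,
whereas Theorem~\ref{Confounded} applies to every regular true prior
satisfying \eqref{Mismatch}. We have treated the location of the prior as
unknown, but have kept its scale and shape fixed. We have also judged
rankings only by the number of misranked pairs, or equivalently by the
footrule. Priors with estimated scale or shape, and losses that weight a
misranked pair by the size of the gap, may be classified differently.

\end{document}
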